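\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{Regularized Euclidean Optimal Transport in Fixed Dimension:\\ Almost-Linear Time down to the Sampling Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study entropy-regularized optimal transport between two weighted sets of $p$ points in $[0,1]^d$, with $d$ fixed, cost $\|x-y\|_2^q$, $q\in\{1,2\}$, and regularization parameter $\gamma\in(0,1]$. We solve this problem to accuracy $\e$ in $(p+\gamma^{-d/q})^{1+o(1)}$ expected arithmetic operations, up to factors polylogarithmic in $1/\e$ and in the inverse of the smallest weight. Nothing is assumed about the position of the points in the cube. The time is therefore almost linear whenever $\gamma\geq p^{-q/d}$, that is, until the kernel becomes as narrow as the mesh of a grid with $p$ nodes. The main tool is a compressed description of the nearly tight dual constraints, which is rebuilt as the dual variables change. It also performs one log-domain Sinkhorn update, for arbitrary dual variables, in $p+\gamma^{-d/q}$ operations up to logarithmic factors. As a consequence, for $d>2q$, the Wasserstein cost $W_q^q$ between any two distributions on the cube can be estimated from samples with mean error $\e$ in $\e^{-d/q-o(1)}$ expected operations. This matches the known lower bound on the number of samples. For $q=2$, the best earlier running time known to us is $\e^{-d-o(1)}$.
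\end{abstract}

\section*{Introduction}
This paper is about the regularized optimal transport problem
\[
(P_\gamma)\qquad \min_{X\in\R_+^{p\times p}}\Big\{f(X):=\sum_{i,j=1}^p c_{ij}X_{ij}+\gamma\sum_{i,j=1}^pX_{ij}\ln X_{ij}\ :\ X\mathbf 1=\mu,\ X^T\mathbf 1=\nu\Big\},
\]
where $\mu,\nu$ are probability vectors, $c_{ij}=\|x_i-y_j\|_2^q$ with $q\in\{1,2\}$, and the points $x_i,y_j$ lie in $[0,1]^d$. Its optimal value is denoted by $Opt[P_\gamma]$. For $\gamma=0$, this value is the Wasserstein cost $W_q^q$.

Our starting point is the work of Dvurechensky, Gasnikov, Omelchenko and Tiurin \cite{DGOT}. They stress that applications need a small $\gamma$, and that Sinkhorn's method then becomes slow and unstable. In their experiments, an adaptive accelerated dual method is faster once $\gamma$ falls below a threshold. For both methods, the measured time grows about quadratically in $p$, although the instances are geometric and are described by $O(p)$ numbers.

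For constant $\gamma$, the kernel $\exp(-c_{ij}/\gamma)$ can be compressed and the quadratic cost disappears. But a constant $\gamma$ is too large for the applications. The natural scale is $\gamma=p^{-q/d}$. At this value, the width $\gamma^{1/q}$ of the kernel equals the mesh of a grid with $p$ nodes. For $d>2q$, it is also the order of the worst-case statistical error in $W_q^q$ with $p$ samples. We ask whether almost-linear time is possible all the way down to this scale, for arbitrary points and in every fixed dimension. We show that it is.

\subsection*{Related Work}
\textbf{Methods for a general cost matrix.} Sinkhorn's method \cite{Cut,AWR}, accelerated dual methods \cite{DGOT,DGK,CX} and the extragradient method of \cite{JST} use of order $p^2$ operations per iteration. The minimum-cost flow algorithm of \cite{CKLPPS} solves both the regularized and the unregularized problem to high accuracy in time $p^{2+o(1)}$.

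\textbf{Fast kernel summation.} The fast Gauss transform \cite{GS} controls the error relative to the total weight of the sources. This is insufficient for scaling vectors, whose entries may differ by a factor exponential in $1/\gamma$. Convolutional methods \cite{Sol} need a grid or a mesh. The Nystr\"om method \cite{ABRW} allows arbitrary points, but its running time is $p$ \emph{multiplied} by a power of a rank whose bound grows like $\gamma^{-d}$. Truncation of the stabilized kernel \cite{Sch} works well in practice, but it can leave $p^2$ entries when the points are clustered.

\textbf{Geometric algorithms.} For $q=1$, relative error $\e$ can be reached in time $p\,\e^{-O(d)}$ up to logarithms \cite{KNP,FL}. For planar matching with $q=2$, see \cite{LR}. Here, too, a power of $1/\e$ multiplies the number of points. Covers by complete bipartite graphs are combined with fast flow algorithms in \cite{CCCK}. The exponent $d/2$ is classical in convex approximation \cite{Dud74}. It was made algorithmic, by means of Macbeath regions, for approximate support functions in \cite{AFM17,AFM18}. Those algorithms approximate a maximum of affine functions, which corresponds to a single dual update with $\gamma=0$. They do not compute kernel sums or transport plans.

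\textbf{Estimation of Wasserstein costs.} For $d>2q$, about $\e^{-d/q}$ samples are sufficient \cite{Dud69,Chi} and necessary \cite{NWR,MNW} to estimate $W_q^q$ with error $\e$. The cost of computing such estimates for $q=2$ is studied in \cite{Chi}. The best bound we know in this case is $\e^{-d-o(1)}$, obtained by applying \cite{CKLPPS} to the complete bipartite graph of the samples.

\subsection*{Our approach and contributions}
We compress the matrix of dual slacks $s_{ij}=c_{ij}-u_i-v_j$, and we use the fact that it is essentially nonnegative. Take $q=2$ and divide space into cells of side $\sqrt\gamma$. On a pair of cells, the slack is nearly the sum of a row term and a column term. However, one point may have small slack to as many as $\gamma^{-d/2}$ cells, so listing these incidences could cost $p\gamma^{-d/2}$. We therefore merge rows that behave alike into classes. A convexity argument shows that all classes together have only about $\gamma^{-d/2}$ incidences with cells, and the classes can be found by refining from coarse to fine.

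The result is a sparse network. We weight its arcs by the masses that the current plan sends through them. This gives a model of the dual objective whose minimization reduces the dual residual by a constant factor. Each such minimization is one minimum-cost flow problem.

For fixed $d$, points in $[0,1]^d$, $q\in\{1,2\}$ and $0<\gamma\leq1$, we obtain the following.
\begin{enumerate}
\item One Sinkhorn update, for arbitrary dual variables, costs $p+\gamma^{-d/q}$ operations up to logarithmic factors (Corollary \ref{Cor:step}).
\item Problem $(P_\gamma)$ is solved in $(p+\gamma^{-d/q})^{1+o(1)}$ expected operations, up to factors polylogarithmic in the accuracy and the smallest weight (Theorem \ref{Th:main}).
\item $Opt[P_0]$ is computed with additive error $\e$ in $(p+\e^{-d/q})^{1+o(1)}$ expected operations. For $d>2q$, estimating $W_q^q$ has the same exponent in time as in samples (Corollaries \ref{Cor:LP} and \ref{Cor:stat}).
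\end{enumerate}
These are asymptotic bounds in real arithmetic. The constants and the powers of the logarithms depend on $d$ and are large, and we make no claim about practical speed.

Section \ref{S:prel} contains the notation, the dual problem and the flow subroutine. Section \ref{S:comp} constructs the compression. Section \ref{S:solve} uses it to solve $(P_\gamma)$. Section \ref{S:W} treats the unregularized cost.

\section{Preliminaries}\label{S:prel}
\subsection{Notation}
All implicit constants may depend on $d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\B$ for the Euclidean unit ball, and $\|X\|_1=\sum_{ij}|X_{ij}|$. For convex bodies symmetric about the origin, $K\asymp K'$ means that each lies in an $O(1)$ multiple of the other. We use John's theorem: every convex body $K\subset\R^d$ satisfies $z+E\subseteq K\subseteq z+dE$ for a point $z$ and an ellipsoid $E$ centered at the origin. In particular, $\vol(K-K)=O(\vol K)$.

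\subsection{Main Assumptions}
We assume that $d$ is fixed, $p\geq2$, $0<\gamma\leq1$, $0<\e<1/2$, and that all weights are positive. Points of zero weight can be deleted. Note that $0\leq c_{ij}\leq d$. We count arithmetic operations and comparisons on real numbers, together with integer parts, square roots, exponentials and logarithms. We put
\[
N=\Big\lceil\max\Big\{10^4d,\ p,\ \frac1\gamma,\ \frac1\e,\ \max_i\frac1{\mu_i},\ \max_j\frac1{\nu_j}\Big\}\Big\rceil .
\]

\subsection{Dual Problem}
For $\lambda=(u,v)\in\R^p\times\R^p$, define
\[
s_{ij}=c_{ij}-u_i-v_j,\qquad X_{ij}(\lambda)=e^{-s_{ij}/\gamma},\qquad \vp(\lambda)=\|X(\lambda)\|_1-\frac{\la u,\mu\ra+\la v,\nu\ra}{\gamma}.
\]
We call $s$ the slack matrix of $\lambda$. It is standard that $\vp$ has a minimizer $\lambda^*=(u^*,v^*)$, that $X^*=X(\lambda^*)$ solves $(P_\gamma)$, and that $Opt[P_\gamma]=\la u^*,\mu\ra+\la v^*,\nu\ra$. With $X=X(\lambda)$, the marginal constraints on $X^*$ give
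\begin{equation}\label{eq:KL}
\Delta(\lambda):=\vp(\lambda)-\vp(\lambda^*)=\sum_{ij}\Big(X^*_{ij}\ln\frac{X^*_{ij}}{X_{ij}}-X^*_{ij}+X_{ij}\Big).
\end{equation}
We normalize $\lambda^*$ by $\max_jv_j^*=0$. The identity $u_i^*=\gamma\ln\mu_i-\gamma\ln\sum_je^{(v_j^*-c_{ij})/\gamma}$ gives $-2\ln N\leq u_i^*\leq d$. The symmetric identity then gives $v_j^*\geq-d-2\ln N$. Thus $\|\lambda^*\|_\infty\leq N$.

\subsection{The Flow Subroutine}
We use two published algorithms. On a graph with $m$ arcs and integer data bounded by $U$, an exact minimum-cost flow can be found in time $m^{1+o(1)}\log^2U$ \cite[Theorem 1.1]{CKLPPS}. If there is no negative cycle, single-source shortest paths can be found in time $O(m\log^8m\log U)$ \cite{BNW}. Both statements hold with high probability.

For a vector $\pi$ of node potentials and an arc $e=(w,w')$, write $z_e=\pi_w-\pi_{w'}$.

\begin{Lm}\label{Lm:flow}
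On a directed graph with $m$ nodes and arcs in total, consider minimizing $\la h,\pi\ra+\sum_e\kappa_e(z_e-\theta_e)_+$ subject to $\|\pi\|_\infty\leq R$ and to constraints $z_e\leq\theta'_e$ on some arcs. Suppose that $\kappa_e\geq0$, that $R,\theta'_e$ are nonnegative integers, and that all data are bounded in absolute value by an integer $U\geq m+10$. Then a feasible point with error at most $1/U$ can be found in $m^{1+o(1)}(\ln U)^{O(1)}$ expected operations.
\end{Lm}
\begin{proof}
Round $h,\kappa,\theta$ to multiples of $U^{-5}$. On the feasible set, the objective changes by at most $6U^{-3}$. Add a root with potential zero, so that the box becomes a set of arc constraints. The linear programming dual is a minimum-cost flow problem. It has arcs of cost $\theta_e$ and capacity $\kappa_e$, and uncapacitated arcs of nonnegative cost. Some optimal flow is at most $\|h\|_1+\sum_e\kappa_e$ on every arc, so any larger capacity can be put on the latter arcs without changing the optimal potentials. Scale the data to integers and compute an optimal flow. Shortest distances in its residual graph give optimal potentials. Optimality is checked by complementary slackness, and the computation is restarted if it fails or exceeds its time bound.
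\end{proof}

\section{Compression of the Slack Matrix}\label{S:comp}
\subsection{Setting}
\begin{Def}
Let $0<\delta\leq t$. A \emph{$(t,\delta)$-scheme} for a matrix $s$ consists of sets of rows (\emph{row classes}), sets of columns (\emph{column classes}), and pairwise disjoint submatrices (\emph{blocks}). A block is stored as a list of disjoint row classes and a list of disjoint column classes, and it is the product of their unions. We require that
\begin{enumerate}
\item every entry $s_{ij}\leq t$ lies in a block;
\item any two entries of one block differ by at most $\delta$.
\end{enumerate}
The \emph{size} of the scheme is the total cardinality of the classes plus the total length of the lists.
\end{Def}
In each block $B$ we fix one entry $s_B$. We always delete the blocks with $s_B>t+\delta$ and the classes that no block lists. All entries in blocks are then at most $t+2\delta$.

\begin{Lm}\label{Lm:group}
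Let the rows and columns of a matrix $s\geq0$ be partitioned into classes $I$ and $J$. Suppose that $|s_{ij}-\alpha_I-\beta_J|\leq\delta/4$ for $i\in I$, $j\in J$, with known $\alpha_I,\beta_J$. Then a $(t,\delta)$-scheme with these classes can be formed in $O(t/\delta)$ operations per class.
\end{Lm}
\begin{proof}
We have $\min\alpha+\min\beta\geq-\delta/4$. So, for an entry at most $t$, both $\alpha_I-\min\alpha$ and $\beta_J-\min\beta$ lie in $[0,t+\delta/2]$. Cut this range into intervals of length $\delta/4$, group the classes accordingly, and take all products of a row group and a column group as blocks.
\end{proof}

For a finite nonempty set $Y\subset\R^d$, put $K(Y)=\conv Y+\sqrt t\,\B$. We need a discrete way to record the shape of such a body. Call a $d\times d$ matrix a \emph{frame} if it is lower triangular, its diagonal entries are integer powers of two, and each entry is an integer multiple of the diagonal entry in its row.

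\begin{Lm}\label{Lm:frame}
(a) In $O(|Y|)$ operations, one can find a frame $A$ with $K(Y)-K(Y)\subseteq A\B$ and $K(Y)-K(Y)\asymp A\B$.

(b) For a given frame $A$ and given constants in $\asymp$, only $O(1)$ frames $A'$ satisfy $A'\B\asymp A\B$.
\end{Lm}
\begin{proof}
(a) Fix $y\in Y$. Let $V$ consist of $Y-y$ and the coordinate vectors multiplied by $\sqrt t$. Then $K(Y)-K(Y)\asymp\conv(V\cup-V)$. Choose $d$ vectors of $V$ in turn, each farthest from the span of the previous ones. By back substitution, every vector of $V$ has coordinates at most $2^d$ in absolute value in this basis. Thus the matrix $A$ with these columns satisfies $A\B\asymp K(Y)-K(Y)$.

Multiply $A$ on the right by an orthogonal matrix and by a diagonal matrix with entries in $[1,2)$, so that it becomes lower triangular with powers of two on the diagonal. For a lower triangular matrix $T$ and $l>k$,
\begin{equation}\label{eq:AT}
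(AT)_{lk}=\sum_{k\leq m<l}A_{lm}T_{mk}+A_{ll}T_{lk}.
\end{equation}
Take $T_{kk}=1$, and choose $T_{lk}\in[0,1)$ for $l=k+1,\dots,d$ in turn to make \eqref{eq:AT} a multiple of $A_{ll}$. Both $T$ and $T^{-1}$ have norm $O(1)$. Multiplying $AT$ by a fixed power of two gives the required frame.

(b) Write $A'=AT$. Then $T$ is lower triangular, and $\|T\|,\|T^{-1}\|=O(1)$. Its diagonal entries are powers of two, so they take $O(1)$ values. By \eqref{eq:AT}, the entries above $T_{lk}$ in its column determine it modulo $T_{ll}$. This leaves $O(1)$ choices for each entry.
\end{proof}

\subsection{Algorithm and Complexity Analysis}
We first consider matrices with at most $p$ rows and columns of the form
\begin{equation}\label{eq:bil}
s_{ij}=a_i+b_j-\la x_i,y_j\ra\geq0,\qquad x_i,y_j\in[-1,1]^d .
\end{equation}
Put $N_\tau(i)=\{y_j:s_{ij}\leq\tau\}$ and $\eta=\delta/t$. A $(t,\delta)$-scheme is \emph{local} if its row classes are disjoint, its column classes are disjoint, and in each block both the points $x_i$ and the points $y_j$ have diameter at most $\sqrt{\delta/8}$. Algorithm \ref{Alg:ref} halves both parameters of a local scheme.

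\begin{algorithm}[h!]
\caption{Refinement of a Scheme}\label{Alg:ref}
{\small
\begin{algorithmic}[1]
\REQUIRE a local $(2t,2\delta)$-scheme for \eqref{eq:bil}; an integer $\ell\geq\log_2(2+1/t)$ with $6\ell\eta\leq1$.
\STATE Fix a grid of half-open cubic cells of diameter $\sqrt{\delta/8}$. Put $\tau_l=t+6l\delta$ for $l=0,\dots,\ell$. For each old block $B$, let $y_B$ be the point in the column of $s_B$.
\FOR{each old row class $I$}
\STATE Put $Y_l=\{y_B: B\text{ lists }I,\ s_B\leq\tau_l+2\delta\}$. If $Y_0=\emptyset$, discard $I$ and go to the next class.
\STATE Find frames $A_l$ for the sets $Y_l$ by Lemma \ref{Lm:frame}. Select $l<\ell$ minimizing $\det A_{l+1}/\det A_l$, and put $A=A_l$.
\STATE Take $y\in Y_0$ and the point $z\in A\mathbb Z^d$ with $A^{-1}(y-z)\in[0,1)^d$.
\STATE Label each $i\in I$ by $A$, $z$, the cell containing $x_i$, and the vector $(a_i-\la x_i,z\ra,\ A^Tx_i)$ rounded down to multiples of $\delta/(64d)$.
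\ENDFOR
\STATE Rows with equal labels form a new class. \emph{Attach} this class to all cells with centers in $z+3\sqrt d\,A\B$.
\STATE Construct and attach new column classes in the same way, exchanging rows and columns.
\STATE For each pair of cells $(Q,Q')$ occurring in an attachment, apply Lemma \ref{Lm:group} to the row classes in $Q$ attached to $Q'$ and the column classes in $Q'$ attached to $Q$, using \eqref{eq:split} below.
\ENSURE the new classes and all the resulting blocks.
\end{algorithmic}}
\end{algorithm}

\begin{Lm}\label{Lm:correct}
Algorithm \ref{Alg:ref} returns a local $(t,\delta)$-scheme. A new class with frame $A$ has $O(\delta^{-d/2}\det A)$ attachments, which can be listed in time of the same order.
\end{Lm}
\begin{proof}
Since $\tau_\ell\leq2t$, the properties of the old scheme give, for $i\in I$ and all $l$,
\begin{equation}\label{eq:sand}
Y_l\subseteq N_{\tau_l+4\delta}(i),\qquad N_{\tau_l}(i)\subseteq Y_l+\sqrt t\,\B .
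\end{equation}
Thus discarded rows have no entry at most $t$. For the other rows, $N_t(i)\subseteq K(Y_l)\subseteq y+A\B$ for the selected $l$, and $2\sqrt t\,\B\subseteq A\B$. Hence the class of $i$ is attached to every cell meeting $N_t(i)$. The same holds for columns. So the submatrices in the last step, which are disjoint, contain all entries at most $t$.

Let $\bar x,\bar y$ be the centers of $Q,Q'$. Then
\begin{equation}\label{eq:split}
s_{ij}=\big(a_i-\la x_i,\bar y\ra\big)+\big(b_j-\la\bar x,y_j-\bar y\ra\big)-\la x_i-\bar x,y_j-\bar y\ra .
\end{equation}
The last term has modulus at most $\delta/32$. For an attached row class, $\bar y=z+Aw$ with $\|w\|_1\leq3d$, and the first bracket equals $(a_i-\la x_i,z\ra)-\la A^Tx_i,w\ra$. It varies over the class by at most $(1+3d)\delta/(64d)\leq\delta/16$. The same holds for the second bracket and a column class. So Lemma \ref{Lm:group} applies, with each bracket evaluated at one member of its class.

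Finally, $A$ is triangular and its diagonal entries are at least $2\sqrt t$, which exceeds the side of a cell. Listing the cell centers one coordinate at a time gives the last statement.
\end{proof}

It remains to bound the sum of $\det A$ over the new classes. Call row $i$ \emph{active} if $N_{3t}(i)\neq\emptyset$. Call rows $i,r$ \emph{similar} if $\|x_i-x_r\|\leq\sqrt t$ and $|s_{ij}-s_{rj}|\leq\delta$ whenever $\min\{s_{ij},s_{rj}\}\leq3t$. The next lemma is the main use of the nonnegativity of $s$. It is a version, for convex functions, of the packing bounds for Macbeath regions in \cite{AAFM}. We work in the variable $x+y$ of Minty \cite{Min}.

\begin{Lm}\label{Lm:pack}
There is a set $\mathcal R$ of active rows such that every active row is similar to a row of $\mathcal R$, and
\[
\sum_{r\in\mathcal R}\vol K(N_{3t}(r))=O\big((1+t)^{d/2}\eta^{-d-1}\big).
\]
\end{Lm}
\begin{proof}
Let $\mathcal R$ be a maximal set of active rows, no two of which are similar. With $\omega$ ranging over probability vectors, define
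\[
G_i(w)=\min_\omega\Big\{\sum_j\omega_js_{ij}+\frac12\Big\|w-x_i-\sum_j\omega_jy_j\Big\|^2\Big\}.
\]
This function is convex and nonnegative. When the square is expanded, the terms $\la x_i,y_j\ra$ cancel, and
\begin{equation}\label{eq:G}
G_i(w)=G(w)+a_i+\tfrac12\|x_i\|^2-\la x_i,w\ra
\end{equation}
for a function $G$ independent of $i$. In particular, all differences $G_i-G_r$ are affine.

For an active row $i$, the convex body $S_i=\{G_i\leq4t\}$ contains $x_i+K(N_{3t}(i))$ and lies in $(2\sqrt d+\sqrt{8t})\B$. Since $\min G_i\leq3t$, convexity shows that $\{G_i\leq16t\}$ lies in a translate of $13S_i$. Choose $z_i+E_i\subseteq S_i\subseteq z_i+dE_i$ by John's theorem, and call $z_i+E_i/2$ the core of $i$. Its volume is at least $(2d)^{-d}\vol S_i$. It is therefore enough to show that each point $w$ lies in the cores of $O(\eta^{-d-1})$ rows of $\mathcal R$.

Fix one such row $r$, and let $i$ be any of them. For $h\in E_r/2$, we have $w\pm h\in S_r$. Second differences of $G_i$ and $G_r$ coincide, so
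\[
G_i(w+h)+G_i(w-h)=2G_i(w)+G_r(w+h)+G_r(w-h)-2G_r(w)\leq16t .
\]
By nonnegativity, $G_i(w\pm h)\leq16t$. This has two consequences. First, $|G_i-G_r|\leq16t$ on $w+E_r/2$. Second, $2h\in13(S_i-S_i)$, so $E_r\subseteq26dE_i$. By symmetry, $E_i\subseteq26dE_r$, and hence
\[
S_i\subseteq w+2dE_i\subseteq W:=w+52d^2E_r .
\]
Thus all these bodies $S_i$ lie in $W$, and all the affine functions $G_i-G_r$ are $O(t)$ on $W$.

Affine functions form a space of dimension $d+1$. If the number of rows exceeded a large constant times $\eta^{-d-1}$, two of them, $i$ and $i'$, would satisfy $|G_i-G_{i'}|\leq\delta/2$ on $W$. As $W$ contains a ball of radius $\sqrt t$, \eqref{eq:G} gives $\|x_i-x_{i'}\|\leq\delta/(2\sqrt t)$. If $s_{ij}\leq3t$, then $x_i+y_j\in S_i\subseteq W$, and \eqref{eq:G} gives
\[
(G_i-G_{i'})(x_i+y_j)=s_{ij}-s_{i'j}-\tfrac12\|x_i-x_{i'}\|^2 .
\]
Hence $|s_{ij}-s_{i'j}|\leq\delta$. The same holds if $s_{i'j}\leq3t$. So $i$ and $i'$ are similar, a contradiction.
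\end{proof}

\begin{Lm}\label{Lm:count}
In Algorithm \ref{Alg:ref}, the sum of $\det A$ over the new classes is at most $(1+t)^{d/2}\eta^{-O(1)}$, regardless of the size of the old scheme.
\end{Lm}
\begin{proof}
It suffices to consider rows. For each old class, $\det A_\ell/\det A_0=O((1+1/t)^{d/2})=O(2^{\ell d/2})$. So the selected index satisfies $\det A_{l+1}=O(\det A_l)$. Since $Y_l\subseteq Y_{l+1}$, the matrix $A_{l+1}^{-1}A_l$ has norm $O(1)$. Its determinant is bounded below, so its inverse also has norm $O(1)$. Thus $A_{l+1}\B\asymp A\B$.

By \eqref{eq:sand}, every labelled row is active. Fix $r\in\mathcal R$ and $l<\ell$. Consider the labelled rows $i$ that are similar to $r$ and for which $l$ was selected. Put $Y=N_{\tau_l+5\delta}(r)$. By \eqref{eq:sand} and similarity,
\[
Y_l\subseteq Y\subseteq N_{\tau_{l+1}}(i)\subseteq Y_{l+1}+\sqrt t\,\B .
\]
It follows that $A\B\asymp K(Y)-K(Y)$, where the right side does not depend on $i$. In particular, $\det A=O(\vol K(N_{3t}(r)))$.

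We count the labels of these rows. There are $O(1)$ choices of $A$, by Lemma \ref{Lm:frame}(b). Given $A$, there are $O(1)$ choices of $z$, because $y\in Y$ and $A^{-1}Y$ has diameter $O(1)$. There are $O(\eta^{-d/2})$ choices of the cell, because $\|x_i-x_r\|\leq\sqrt t$. Finally, the affine function $g(y)=a_i-a_r-\la x_i-x_r,y\ra$ has modulus at most $\delta$ on $Y$, and so at most $2t$ on $K(Y)$. Therefore $\|A^T(x_i-x_r)\|=O(t)$ and $|g(z)|=O(t)$, and the rounded vector takes $O(\eta^{-d-1})$ values.

In total, there are $\eta^{-O(1)}$ labels for each pair $(r,l)$. Sum over these pairs, using $\ell\leq1/\eta$ and Lemma \ref{Lm:pack}.
\end{proof}

\begin{Lm}\label{Lm:bil}
For a matrix \eqref{eq:bil} and $0<\delta\leq t$, a $(t,\delta)$-scheme can be built in $(p+t^{-d/2})\big(t/\delta+\ln(p+1/\delta)\big)^{O(1)}$ operations.
\end{Lm}
\begin{proof}
Put $\ell=\lceil\log_2(2+1/t)\rceil$, and decrease $\delta$ if necessary so that $6\ell\eta\leq1$. Take the least $k\geq0$ with $2^k\delta\geq32d$. Since $|\la x_i,y_j\ra|\leq d$, Lemma \ref{Lm:group} with one-element classes gives a local $(2^kt,2^k\delta)$-scheme. Apply Algorithm \ref{Alg:ref} $k$ times. By Lemmas \ref{Lm:correct} and \ref{Lm:count}, every scheme obtained has size at most $(p+t^{-d/2})\eta^{-O(1)}$. One application reads the old scheme $O(\ell)$ times, sorts the labels and attachments, and writes the new scheme.
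\end{proof}

We now return to the two transport costs. The parameter $\rho$ below matters only for $q=1$, where the cost is not smooth at zero distance.

\begin{Th}\label{Th:scheme}
Let $0<\delta\leq t$ and $0<\rho\leq\delta/4$. Let $s$ be the slack matrix of any $\lambda$, and suppose that $s_{ij}\geq-t$ for all $i,j$. Then a $(t,\delta)$-scheme for $s$ can be built deterministically in
\[
(p+t^{-d/q})\big(t/\delta+\ln(p+1/\rho)\big)^{O(1)}
\]
operations, and its size obeys the same bound. For $q=1$, the costs in each block are either all at most $\rho$ or all in a known interval $[r,2r]$.
\end{Th}
\begin{proof}
After adding $t$ to all entries and doubling $t$, we may assume $s\geq0$. For $q=2$, the matrix $s/2$ has the form \eqref{eq:bil}, and Lemma \ref{Lm:bil} applies.

Let $q=1$, $\eta=\delta/t$ and $\kappa=\eta^2/100$. We use a well-separated pair decomposition \cite{CK}. Start from two copies of the unit cube. Given a pair of cubes of side $h$ at distance $r$, stop if $2\sqrt d\,h\leq\kappa r$ or $r+2\sqrt d\,h\leq\rho$. Otherwise, split both cubes into $2^d$ subcubes, and continue with the pairs whose first cube contains some $x_i$ and whose second contains some $y_j$. Every pair that occurs has $r=O(h/\kappa)$. So each cube has $O(\kappa^{-d})$ partners, and there are $O(\ln(2+1/(\kappa\rho)))$ levels. The final pairs partition the matrix, and they have the stated property of the costs. We build a scheme for each pair and take the union.

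If $2\sqrt d\,h\leq\delta/4$, then $|s_{ij}-(r-u_i-v_j)|\leq\delta/4$, and Lemma \ref{Lm:group} applies with one-element classes. Otherwise, $r\leq c_{ij}\leq(1+\kappa)r$ and $\kappa r>\delta/4$, so $t<\eta r/25$. Let $i_*$ and $j_*$ maximize $u_i$ and $v_j$ in the pair. Keep only the rows with $s_{ij_*}\leq t+\kappa r$ and the columns with $s_{i_*j}\leq t+\kappa r$. No entry at most $t$ is lost. Since $s_{i_*j_*}\geq0$, the remaining rows and columns satisfy
\[
s_{ij}\leq s_{ij_*}+s_{i_*j}+2\kappa r\leq\eta r/8,\qquad 0\leq u_{i_*}-u_i\leq r,\qquad 0\leq v_{j_*}-v_j\leq r .
\]
Define
\[
s'_{ij}=\frac{c_{ij}^2-(u_i+v_j)^2}{2r}=s_{ij}\,\frac{2c_{ij}-s_{ij}}{2r}.
\]
Then $|s'_{ij}-s_{ij}|\leq\eta s_{ij}/16$. The matrix $s'/r$ has the form \eqref{eq:bil} in dimension $d+1$, with the points $(x_i-x_{i_*},u_i-u_{i_*})/r$ and $(y_j-y_{j_*},v_j-v_{j_*})/r$. Lemma \ref{Lm:bil} gives a $(2t,\delta/2)$-scheme for $s'$. In its blocks, $s'\leq3t$, so $|s-s'|\leq\delta/4$. It is thus a $(t,\delta)$-scheme for $s$.

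Up to the factors allowed in the statement, this costs the number of points in the pair plus $(r/t)^{(d+1)/2}$. We have $r=O(h/\kappa)$, $h>\delta/(8\sqrt d)$ and $(d+1)/2\leq d$. So the second term is at most $(h/\delta)^d\kappa^{-O(1)}$. There are $O((\kappa h)^{-d})$ pairs of side $h$, and summing over the levels completes the proof.
\end{proof}

A scheme defines a \emph{network} with five layers of nodes: rows, row classes, blocks, column classes and columns. The node of column $j$ is written $j'$. Arcs go from each layer to the next, according to membership in a class or a list. Let $\Omega$ be the set of pairs $(i,j)$ lying in blocks. The paths from rows to columns correspond bijectively to $\Omega$, and each has four arcs. The \emph{mass} $m_e$ of an arc $e$ is the sum of $X_{ij}(\lambda)$ over the paths through $e$.

\begin{Lm}\label{Lm:mass}
Let $t\geq\gamma$, $s\geq-t$ and $0<\theta<1/2$. A $(t,\gamma/3)$-scheme, together with all its masses to relative error $\theta$, can be computed in $(p+\gamma^{-d/q})\big(t/\gamma+\ln\frac p{\gamma\theta}\big)^{O(1)}$ operations.
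\end{Lm}
\begin{proof}
Apply Theorem \ref{Th:scheme} with $\rho=\gamma\theta/12$. In a block $B$,
\[
X_{ij}=e^{-s_B/\gamma}\,e^{-(s_{ij}-s_B)/\gamma},\qquad |s_{ij}-s_B|\leq\gamma/3 .
\]
For $q=2$, $s_{ij}$ is a polynomial in $(x_i,u_i,y_j,v_j)$. For $q=1$, it is within $\rho$ of such a polynomial of degree $O(\ln(1/\rho))$. Indeed, we replace $c_{ij}$ either by zero or by a truncated binomial series for $2r\sqrt{1-w}$, where $w=1-c_{ij}^2/(4r^2)\in[0,3/4]$. Truncating the series of the second exponential, we obtain a polynomial $P_B(x_i,u_i,y_j,v_j)$ that approximates $X_{ij}$ on $B$ with relative error $\theta$. It has $2d+2$ variables, and hence polylogarithmically many monomials.

Now use moments, as in fast multipole methods \cite{GS}. Sum every monomial in $(y_j,v_j)$ over each column class, and then over the classes listed by each block. This gives the polynomial $\sum_jP_B(\cdot,\cdot,y_j,v_j)$, where $j$ ranges over the columns of $B$. Pairing its coefficients with the moments of a row class $I$ gives the mass of the arc $(I,B)$. Adding these polynomials over the blocks listing $I$, and evaluating the sum at $(x_i,u_i)$, gives the mass of $(i,I)$. The other two layers are symmetric. The work per arc is polylogarithmic.
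\end{proof}

\begin{Cor}\label{Cor:step}
For every $v\in\R^p$, the numbers $\ln\sum_j\exp((v_j-c_{ij})/\gamma)$, $i=1,\dots,p$, can be computed deterministically with absolute error $\e$ in $(p+\gamma^{-d/q})\big(\ln\frac p{\gamma\e}\big)^{O(1)}$ operations.
\end{Cor}
\begin{proof}
Put $u_i=-\max_jv_j$. Then $0\leq\min_js_{ij}\leq t$ for every $i$, with $t=d$. Build a $(t,t/4)$-scheme, and use its classes to compute the least value $\sigma_i$ of $s_B$ over the blocks containing row $i$. We have $|\sigma_i-\min_js_{ij}|\leq t/4$. Adding $\sigma_i-t/4$ to $u_i$ therefore puts all row minima in $[0,t/2]$. Repeat until they lie in $[0,\gamma]$.

Every row sum of $X(u,v)$ is now at least $e^{-1}$. Apply Lemma \ref{Lm:mass} with $t=\gamma\ln(20p/\e)$ and $\theta=\e/4$. The entries outside $\Omega$ contribute at most $\e/20$ to each row, so we obtain the row sums with relative error $\e/2$. Take logarithms and subtract $u_i/\gamma$.
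\end{proof}
This is one log-domain Sinkhorn update. Two such computations give both marginals of $X(\lambda)$, which determine the dual gradient used in \cite{DGOT}. Exponentials are evaluated only at arguments of size $O(\ln(p/\e))$, however small $\gamma$ is.

\section{Solving the Dual Problem by Flows and Recovering the Transport Plan}\label{S:solve}
\subsection{Setup}
For $\kappa>0$, put $F_\kappa(z)=(e^{\kappa z}-1)/\kappa$. This function is convex in $z$ and nondecreasing in $\kappa$. Let $L$ be the power of two with $32\ln N\leq L<64\ln N$. Let $\psi$ be the maximum of the constant $-1/8$ and of the tangents to $F_8$ at $0$ and at the points $\pm2^k$ with $2^{-L}\leq2^k\leq L$, $k\in\mathbb Z$.

\begin{Lm}\label{Lm:psi}
For $z\leq L$, we have $F_4(z)-4^{1-L}\leq\psi(z)\leq F_8(z)$.
\end{Lm}
\begin{proof}
The upper bound follows from convexity and $F_8\geq-1/8$. If $|z|\leq2^{-L}$, then $\psi(z)\geq z\geq F_4(z)-4z^2$. If $z\leq-L$, then $F_4(z)\leq-1/8$. In the remaining case, one tangency point lies between $z/2$ and $z$. The value of a tangent at $z$ increases as the tangency point moves towards $z$. Hence $\psi(z)\geq F_8(z/2)+ze^{4z}/2\geq F_4(z)$, where the last step is the inequality $we^w\geq e^w-1$ for $w=4z$.
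\end{proof}

Suppose that $\lambda$ and an integer $R\geq N^2$ satisfy
\begin{equation}\label{eq:inv}
\Delta(\lambda)\leq N^3,\qquad\|\lambda-\lambda^*\|_\infty\leq\gamma R .
\end{equation}
Write $X=X(\lambda)$. By \eqref{eq:KL} and the log-sum inequality, $\Delta(\lambda)\geq\|X\|_1-1-\ln\|X\|_1$. Thus $\|X\|_1\leq N^4$. Together with $\|\lambda^*\|_\infty\leq N$, this gives $-L\leq s_{ij}/\gamma\leq5R$. We build the following networks, which share only their row and column nodes.

\textbf{The near network.} Take the $(\gamma L,\gamma/3)$-scheme of Lemma \ref{Lm:mass}. From now on, $\Omega$ and $m_e$ refer to this scheme. We have $m_e\geq e^{-L-1}$ and $\sum_em_e\leq4N^4$. Impose $z_e\leq L$ on its arcs.

\textbf{The far networks.} For each power of two $T$ with $2L\leq T\leq10R$, take a $(\gamma T,\gamma T/8)$-scheme, with $\rho=\gamma$. Retain the blocks with $3T/8\leq s_B/\gamma\leq9T/8$. They cover all pairs with $T/2<s_{ij}/\gamma\leq T$, and they contain only pairs with $T/4\leq s_{ij}/\gamma\leq5T/4$. Impose $z_e\leq T/8$ on the arcs entering blocks and $z_e\leq0$ on the other arcs.

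The \emph{model problem} is to minimize
\[
\Psi(\pi)=-\sum_i\mu_i\pi_i+\sum_j\nu_j\pi_{j'}+\sum_{e\ \mathrm{near}}m_e\psi(z_e)
\]
subject to these constraints and to $\|\pi\|_\infty\leq R$. A vector $\pi$ defines the new dual point $\lambda[\pi]$ with coordinates $u_i+\gamma\pi_i$ and $v_j-\gamma\pi_{j'}$. The exact change of the objective is
\begin{equation}\label{eq:change}
\vp(\lambda[\pi])-\vp(\lambda)=-\sum_i\mu_i\pi_i+\sum_j\nu_j\pi_{j'}+\sum_{ij}X_{ij}F_1(\pi_i-\pi_{j'}).
\end{equation}

\subsection{Algorithm and Primal-Dual Analysis}
Algorithm \ref{Alg:main} follows the principle of iterative refinement, as in \cite{AKPS}. Up to negligible errors, the model bounds \eqref{eq:change} from above, and it recovers a fixed fraction of the best possible decrease.

\begin{algorithm}[h!]
\caption{Dual Refinement by Minimum-Cost Flows}\label{Alg:main}
{\small
\begin{algorithmic}[1]
\REQUIRE points $x_i,y_j$, weights $\mu,\nu$, parameters $q,\gamma,\e$.
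\STATE Set $\lambda_0=0$ and $k_{max}=\lceil2^{16}\ln N\rceil$.
\FOR{$k=0,\dots,k_{max}-1$}
\STATE Build the model problem at $\lambda_k$ with $R=2^kN^2$.
\STATE Find a feasible $\pi$ minimizing $\Psi$ with error at most $N^{-14}$.
\STATE Set $\lambda_{k+1}=\lambda_k[\pi]$.
\ENDFOR
\ENSURE $\hat\lambda=(\hat u,\hat v)=\lambda_{k_{max}}$, which represents the plan $\hat X=X(\hat\lambda)$.
\end{algorithmic}}
\end{algorithm}

\begin{Lm}\label{Lm:upper}
Under \eqref{eq:inv}, every feasible $\pi$ satisfies $\vp(\lambda[\pi])-\vp(\lambda)\leq\Psi(\pi)+2N^{-14}$.
\end{Lm}
\begin{proof}
If $(i,j)\notin\Omega$, then $s_{ij}>\gamma L$, so the pair has a path in a far network. Adding the constraints along this path gives $\pi_i-\pi_{j'}\leq T/8\leq s_{ij}/(2\gamma)$. These pairs contribute at most $p^2e^{-L/2}\leq N^{-14}$ to \eqref{eq:change}.

If $(i,j)\in\Omega$, then $\pi_i-\pi_{j'}$ is the sum of the four values $z_e$ on its near path. By Jensen's inequality, $F_1(\pi_i-\pi_{j'})$ is at most the sum of the four values $F_4(z_e)$. These pairs therefore contribute at most $\sum_em_eF_4(z_e)$. By Lemma \ref{Lm:psi}, this is at most $\sum_em_e\psi(z_e)+N^{-14}$.
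\end{proof}

The opposite bound rests on the next inequality. It is a form of reverse hypercontractivity, see \cite{MOS}, and we give a direct proof of the form we need.

\begin{Lm}\label{Lm:hub}
Let $P$ be a matrix with row sums $r_k$ and column sums $r'_l$. Suppose that $\sigma_k\sigma'_l\leq P_{kl}\leq e^{1/3}\sigma_k\sigma'_l$ for some positive numbers $\sigma_k,\sigma'_l$. For all real vectors $\alpha,\beta$ and every $\kappa>0$, there is $w$ with $|w|\leq\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}$ and
\[
\sum_kr_kF_{\kappa/8}(\alpha_k-w)+\sum_lr'_lF_{\kappa/8}(w-\beta_l)\leq\sum_{kl}P_{kl}F_\kappa(\alpha_k-\beta_l).
\]
\end{Lm}
\begin{proof}
By scaling, assume $\kappa=1$ and $\|P\|_1=1$. The hypothesis gives $P_{kl}\geq e^{-2/3}r_kr'_l\geq r_kr'_l/2$. So the matrix $P'_{kl}=2P_{kl}-r_kr'_l$ is nonnegative, and it has the same marginals as $P$. Put
\[
w=\tfrac12\Big(\ln\sum_kr_ke^{\alpha_k}-\ln\sum_lr'_le^{-\beta_l}\Big),\qquad g_k=\alpha_k-w,\qquad g'_l=w-\beta_l .
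\]
Then $w$ satisfies the stated bound, and $\sum_kr_ke^{g_k}=\sum_lr'_le^{g'_l}=:M$.

Let $\chi(z)$ be the point of $[-2,1]$ nearest to $z$. For all real $g,g'$, we have $e^{g+g'}-1\geq\chi(g)+\chi(g')$. Indeed, the right side is at most $g+g'$ if both numbers are at least $-2$, and it is at most $-1$ otherwise. Apply this inequality to the part $P'/2$ of $P$. The remaining product part contributes $(M^2-1)/2\geq M-1$. We obtain
\[
\sum_{kl}P_{kl}F_1(g_k+g'_l)\geq\sum_kr_kH(g_k)+\sum_lr'_lH(g'_l),\qquad H(z):=\tfrac12\big(e^z-1+\chi(z)\big).
\]
It remains to check that $H\geq F_{1/8}$. On $[-2,1]$, we have $z^2/4\leq e^z-1-z\leq z^2$, and hence $H(z)\geq z+z^2/8\geq F_{1/8}(z)$. For $z\leq-2$, we have $H(z)\geq-3/2\geq F_{1/8}(-2)\geq F_{1/8}(z)$. For $z>1$, we have $H'(z)=e^z/2\geq e^{z/8}=F_{1/8}'(z)$.
\end{proof}

\begin{Lm}\label{Lm:lower}
Under \eqref{eq:inv}, some feasible $\pi$ satisfies $\Psi(\pi)\leq-2^{-12}\Delta(\lambda)+N^{-14}$.
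\end{Lm}
\begin{proof}
Put $\pi^*_i=(u_i^*-u_i)/\gamma$ and $\pi^*_{j'}=(v_j-v_j^*)/\gamma$. We extend $\pi^*$ to the near network by three rounds of Lemma \ref{Lm:hub}. Recall that entries of $X$ in one block differ by a factor at most $e^{1/3}$. Write $X(I,j)$ and $X(I,J)$ for sums of entries over classes.

First, for each row class $I$, apply the lemma with $\kappa=1$ to the matrix $X_{ij}$, where $i\in I$ and $j$ ranges over the columns of the blocks listing $I$. Each column of this matrix is constant up to the factor $e^{1/3}$, so the hypothesis holds. Take $\alpha_i=\pi_i^*$ and $\beta_j=\pi^*_{j'}$, and put $\pi^*_I=w$. Summing over $I$ gives
\[
\sum_\Omega X_{ij}F_1(\pi^*_i-\pi^*_{j'})\geq\sum_{e=(i,I)}m_eF_{1/8}(z_e^*)+\sum_{I,B,j}X(I,j)F_{1/8}(\pi_I^*-\pi^*_{j'}),
\]
where $B$ lists $I$ and $j$ is a column of $B$.

Second, group the last sum by the column class $J\ni j$ listed by $B$. For fixed $J$, the matrix $X(I,j)$ has rows $(I,B)$ and columns $j\in J$, and each row is constant up to the factor $e^{1/3}$. The lemma with $\kappa=1/8$ defines $\pi_J^*$ and bounds the last sum from below by
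\[
\sum_{e=(J,j')}m_eF_{1/64}(z_e^*)+\sum_{I,B,J}X(I,J)F_{1/64}(\pi_I^*-\pi^*_J).
\]
Third, in each block, $X(I,J)$ is proportional to $|I||J|$ up to the factor $e^{1/3}$. The lemma with $\kappa=1/64$ defines $\pi_B^*$. By monotonicity in $\kappa$, we conclude that
\begin{equation}\label{eq:three}
\sum_{e\ \mathrm{near}}m_eF_{1/512}(z_e^*)\leq\sum_\Omega X_{ij}F_1(\pi^*_i-\pi^*_{j'})=\sum_\Omega(X^*_{ij}-X_{ij})\leq1 .
\end{equation}

In each far network, give a row class the largest potential of its rows. Give a column class, and likewise a block, the smallest potential of its columns. Now put $\pi=2^{-12}\pi^*$.

We check feasibility. By construction, $\|\pi^*\|_\infty\leq R$. On a near arc, \eqref{eq:three} gives $m_e\exp(z_e^*/512)\leq5N^4$. Thus $z_e^*/512\leq2L$ and $z_e\leq L$. On far arcs that do not enter blocks, $z_e\leq0$. On a far arc entering a block, $z_e^*=\pi_i^*-\pi^*_{j'}$ for some pair in that block. Since $X^*_{ij}\leq1$, this is at most $s_{ij}/\gamma\leq5T/4$, and so $z_e\leq T/8$.

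Finally, $\psi(z_e)\leq F_8(z_e)=2^{-12}F_{1/512}(z_e^*)$. For $\pi^*$, the right side of \eqref{eq:change} equals $-\Delta(\lambda)$. Hence \eqref{eq:three} gives
\[
2^{12}\Psi(\pi)\leq-\Delta(\lambda)+\sum_{(i,j)\notin\Omega}X_{ij}\leq-\Delta(\lambda)+p^2e^{-L}.\qedhere
\]
\end{proof}

\begin{Th}\label{Th:main}
Let $d$ be fixed, $q\in\{1,2\}$, $0<\gamma\leq1$ and $0<\e<1/2$. For arbitrary points $x_i,y_j\in[0,1]^d$ and positive probability vectors $\mu,\nu$, Algorithm \ref{Alg:main} can be implemented in
\[
(p+\gamma^{-d/q})^{1+o(1)}(\ln N)^{O(1)}
\]
expected operations. Its output satisfies
\[
\|\hat X-X^*\|_1\leq\e,\qquad|f(\hat X)-Opt[P_\gamma]|\leq\e,\qquad|\la\hat u,\mu\ra+\la\hat v,\nu\ra-Opt[P_\gamma]|\leq\e .
\]
In particular, each marginal of $\hat X$ has error at most $\e$ in the $\ell_1$-norm.
\end{Th}
\begin{proof}
By \eqref{eq:KL}, $\Delta(0)\leq p^2+d/\gamma\leq N^3$. Also, $\|\lambda^*\|_\infty\leq N\leq\gamma N^2$. So \eqref{eq:inv} holds at $k=0$. If it holds at step $k$, Lemmas \ref{Lm:upper} and \ref{Lm:lower} give
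\[
\Delta(\lambda_{k+1})\leq(1-2^{-12})\Delta(\lambda_k)+N^{-13}.
\]
The step has length at most $\gamma R$ and $R$ doubles, so \eqref{eq:inv} holds at step $k+1$. At the end, $\Delta:=\Delta(\hat\lambda)\leq N^{-13}+2^{12}N^{-13}\leq N^{-12}$.

Each term of \eqref{eq:KL} is at least $(\sqrt{X_{ij}}-\sqrt{X^*_{ij}})^2$. By the Cauchy--Schwarz inequality,
\[
\|\hat X-X^*\|_1\leq\sqrt\Delta\,(2+\sqrt\Delta)\leq3N^{-6}.
\]
Since $\int_0^2(1+\ln w)^2dw<4$, we have $|w\ln w-w'\ln w'|\leq2\sqrt{|w-w'|}$ on $[0,2]$. Therefore $|f(\hat X)-f(X^*)|\leq3dN^{-6}+2p\sqrt{3N^{-6}}\leq\e$. The third estimate follows from the identity
\[
\la\hat u,\mu\ra+\la\hat v,\nu\ra-Opt[P_\gamma]=\gamma\big(\|\hat X\|_1-1-\Delta\big).
\]

It remains to count the operations. Throughout the algorithm, $R=N^{O(1)}$. So each of the $O(\ln N)$ steps uses $O(\ln N)$ schemes, all with $t\geq\gamma$ and $t/\delta=O(\ln N)$. Compute the masses with relative error $e^{-9L}$. As $|\psi|\leq e^{8L}$ on the feasible set, this changes $\Psi$ by at most $4N^{-28}$. By Theorem \ref{Th:scheme} and Lemma \ref{Lm:mass}, these computations cost $(p+\gamma^{-d/q})(\ln N)^{O(1)}$.

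The function $\psi+1/8$ is a sum of $O(L)$ terms $\kappa(z-\theta)_+$ with $0\leq\kappa\leq e^{8L}$ and $|\theta|\leq L+1$. Replace each near arc by that many parallel arcs. The model problem then has the form in Lemma \ref{Lm:flow}, with $U=N^{O(1)}$ and $(p+\gamma^{-d/q})(\ln N)^{O(1)}$ arcs. Taking $U\geq N^{15}$ gives the accuracy required by the algorithm.
\end{proof}

\section{Application to Wasserstein Costs}\label{S:W}
\begin{Cor}\label{Cor:LP}
Let $d$ be fixed and $q\in\{1,2\}$. For arbitrary probability measures on $p$ points of $[0,1]^d$, the value $Opt[P_0]$ can be computed with additive error $\e$ in $(p+\e^{-d/q})^{1+o(1)}$ expected operations.
\end{Cor}
\begin{proof}
Mix each marginal with the uniform vector, giving the latter weight $\e/(8d)$. Since the costs lie in $[0,d]$, this changes $Opt[P_0]$ by at most $\e/4$. Take $\gamma=\e/(4\ln p)$. The entropy of a plan lies in $[0,2\ln p]$, so $|Opt[P_\gamma]-Opt[P_0]|\leq\e/2$. Apply Theorem \ref{Th:main} with accuracy $\e/4$. Here $\ln N=O(\ln(p/\e))$, so the logarithmic factors are absorbed in the $o(1)$ term.
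\end{proof}

Now let $\mu,\nu$ be arbitrary probability measures on $[0,1]^d$, accessible through independent samples, and let $d>2q$. We use two known facts. First, the empirical measures $\mu_n,\nu_n$ of $n$ samples satisfy
\begin{equation}\label{eq:plug}
\mathbb E\,|W_q^q(\mu_n,\nu_n)-W_q^q(\mu,\nu)|=O(n^{-q/d}),
\end{equation}
see \cite{Dud69} for $q=1$ and \cite{Chi} for $q=2$. Second, every estimator of $W_q(\mu,\nu)$ from $n$ samples of each measure has worst-case mean error at least a positive constant times $(n\ln n)^{-1/d}$ \cite{NWR}, see also \cite{MNW}.

\begin{Cor}\label{Cor:stat}
Let $q\in\{1,2\}$ and let $d>2q$ be fixed. Uniformly over probability measures $\mu,\nu$ on $[0,1]^d$, the cost $W_q^q(\mu,\nu)$ can be estimated with mean error $\e$ using $O(\e^{-d/q})$ samples and $\e^{-d/q-o(1)}$ expected operations. Every estimator with this uniform guarantee that reads at most $n$ samples has $n\geq\e^{-d/q+o(1)}$.
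\end{Cor}
\begin{proof}
Choose $n=O(\e^{-d/q})$ so that the error in \eqref{eq:plug} is at most $\e/2$. Apply Corollary \ref{Cor:LP} to the empirical measures with accuracy $\e/2$. Conversely, suppose that $V$ estimates $W_q^q$ with mean error $\e$. By Jensen's inequality, $\max\{V,0\}^{1/q}$ estimates $W_q$ with mean error at most $\e^{1/q}$. The lower bound quoted above gives $n\ln n=\Omega(\e^{-d/q})$.
\end{proof}

\section*{Conclusion}
For Euclidean and squared Euclidean costs on a cube of fixed dimension, regularized optimal transport can be solved in time almost linear in the sum $p+\gamma^{-d/q}$, for every configuration of the points. The complexity is thus almost linear in the input for all $\gamma\geq p^{-q/d}$. For $d>2q$, this determines the exponent of the time needed to estimate $W_q^q$ from samples. The bound is subquadratic when $\gamma$ is polynomially larger than $p^{-2q/d}$, and it gives no gain over dense methods below that value. Our packing argument uses the bilinear form \eqref{eq:bil}, and we leave open whether the same result holds for every smooth cost.

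\end{document}
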